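# AN ENCLOSURE METHOD WITH OPTIMAL ASYMPTOTIC EFFICIENCY AT ZEROS OF PUISEUX TYPE OR REAL MULTIPLICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We introduce a method which encloses a zero of a continuous function with a sign change. It uses function values only and never needs more than one value beyond those needed by bisection. If the inverse function has an expansion in rational powers on one side of the zero, the method attains an asymptotic efficiency given explicitly by the exponents, which it does not have to know. Let $t$ be the distance from the zero and let $g$ be smooth and positive. The efficiency is at least $1+1/\sqrt q$ if $|f|=t^{p/q}g(t^{1/q})$ with positive integers $p,q$. In particular it is at least $2$ for every analytic function, whatever the multiplicity of the zero. It is at least $1.754\ldots$ if $|f|=t^\gamma g(t)$ with an unknown real $\gamma>0$. No deterministic method based on function values can guarantee more under these one-sided hypotheses. The results assume exact arithmetic, and cost is measured in function values.

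*AMS subject classification:* 65G20, 65H05, 65Y20.

*Key words:* Nonlinear equations, enclosure methods, efficiency index, multiple zeros, Puiseux expansions, lower bounds.

## 1 Introduction.

An enclosure method for a real equation $f(x)=0$ produces nested intervals which contain a zero $x^*$. Let $d_n$ be the diameter reached after $n$ function values. We define the asymptotic efficiency by

$$\operatorname{eff}=\liminf_{n\to\infty}\,\bigl(\log(1/d_n)\bigr)^{1/n}.$$

When this number exceeds one, it is the R-order of $\{d_n\}$ in the sense of [9], and hence Ostrowski's index for the diameters.

Alefeld, Potra and Völker [2] raised the efficiency of the Interval-Newton-Method from $1.414\ldots$ to $1.839\ldots$, with a method that costs at most twice as much as bisection. They assume that $f\in C^3$ and that an interval $\Delta$ with $0\notin\Delta$ is known which contains all values of $f'$. Without such an interval, the values $1.6686\ldots$ and $1.7282\ldots$ were obtained in [1] and [11]. The ITP method of Oliveira and Takahashi [8] combines the worst-case bound of bisection with an order of up to $1.618\ldots$. All these orders refer to simple zeros of smooth functions.

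More is known if no enclosure is required. At a simple zero of a smooth function, interpolation at $k$ points has an order which tends to $2$ as $k\to\infty$; see [13]. Brent, Winograd and Wolfe [3] showed that locally convergent iterations based on function values cannot in general exceed $2$. Wang, Chen and Xia [14] recently obtained minimax rates, including certified bounds, for concave functions of Hölder smoothness up to four. They assume slopes bounded away from zero and infinity and use values together with supergradients. For zeros of unknown multiplicity, the classical derivative-free method of King [6] has order $1.618\ldots$ with two values per step, that is, efficiency $1.272\ldots$.

In this paper we drop the interval $\Delta$, the differentiability of $f$ and the simplicity of the zero, and we determine the best possible efficiency for two families of function classes. One algorithm has all of the following properties.

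* For every continuous $f$ with a sign change, it reaches every tolerance at most one function value later than bisection. If a Lipschitz constant is known, as it is in [2], a modified first step removes this extra value.
* Suppose that on one side of $x^*$ the difference $x-x^*$ has an expansion in powers $|f(x)|^{\mu_1},|f(x)|^{\mu_2},\ldots$ with nonzero first coefficient, where the rationals $0=\mu_0<\mu_1<\mu_2<\cdots$ have a common denominator. Then the efficiency is at least every $\tau>1$ for which
$$\sum_{l\ge1}(\mu_l-\mu_{l-1})\,\tau^{-l}>\mu_1 .$$
This gives $1.839\ldots$ at a simple zero of a $C^3$ function, $2$ for all analytic functions, and $1+1/\sqrt q$ at a branch point of order $q$.
* Suppose that $|f|=t^\gamma g(t)$ on one side of $x^*$, where $t=|x-x^*|$, $\gamma>0$ is real, and $g$ is smooth and positive. Then the efficiency is at least $1.754\ldots$, the real root of $\rho(\rho-1)^2=1$.

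These statements are proved in Section 3. In Section 4 we show that, on the classes in the last two statements, no deterministic method using function values can guarantee more. In the case of rational exponents this holds even if the method is told the exponents.

Several ingredients are known. Extrapolation with prescribed fractional powers is the generalized Richardson process [12], and it is used for singular end points of homotopy paths in [7]. Stepping across the zero on purpose occurs in [1]. Spending only the lead that one has over a bisection bound is the idea behind [8]. Trying hypotheses from a list until one is no longer refuted is identification by enumeration [4]. Our lower bounds perturb $f$ without changing earlier values, in the tradition of [3]; the closest argument known to us is in [14, Section 4]. To our knowledge, the sharp efficiencies at Puiseux zeros and at zeros of real multiplicity, and their attainment by a single enclosure method, are new.

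## 2 The method.

Let $f$ be continuous on $[x_0]=[\underline x_0,\overline x_0]$ with opposite signs at the end points. After normalization we may assume that

$$f(\underline x_0)<0<f(\overline x_0),\qquad \overline x_0-\underline x_0=1 .$$

These two signs are regarded as given, for our method as well as for bisection. We write $[x_n]$ for the interval held after $n$ evaluations and $d_n$ for its diameter.

Intervals are always updated by the same rule. Suppose that $f$ is evaluated at an interior point $m$ of the present interval. Then $m$ becomes the left end point if $f(m)<0$ and the right end point if $f(m)>0$. If $f(m)=0$, we stop, take all further intervals to be $[m,m]$ and put $\operatorname{eff}=\infty$. An evaluation at any other point leaves the interval unchanged. The sign $\sigma=1$ stands for "right" and $\sigma=-1$ for "left".

**Types of zeros.** An *exponent sequence* $\mu$ is a finite or infinite sequence $\mu_1<\mu_2<\cdots$ of at least two positive rationals with a common denominator. We put

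$$\mu_0=0,\qquad a_l=(\mu_l-\mu_{l-1})/\mu_1 .$$

Let $\mu$ have finite length $k$. A zero $x^*$ is of *type $\mu$ on side $\sigma$* if, as $x\to x^*$ from that side,

$$x-x^*=\sum_{j=1}^{k-1}b_j\,y^{\mu_j}+O(y^{\mu_k}),\qquad y=|f(x)|,\quad b_1\ne0. \tag{2.1}$$

We denote by $\rho(\mu)$ the unique root $\rho>1$ of

$$\sum_{l=1}^k a_l\,\rho^{-l}=1. \tag{2.2}$$

For infinite $\mu$ we require (2.1) for every initial segment, and $\rho(\mu)$ is the supremum of the corresponding roots.

A zero $x^*$ has *real multiplicity $\gamma>0$ on side $\sigma$* if, for some $t_0>0$,

$$|f(x^*+\sigma t)|=t^\gamma g(t)\quad(0\le t\le t_0),\qquad g\in C^\infty[0,t_0],\quad g(0)>0 .$$

We denote by $\rho_*=1.754\ldots$ the root $\rho>1$ of

$$\rho^{-1}+\sum_{l\ge3}\rho^{-l}=1,\qquad\text{that is,}\qquad \rho(\rho-1)^2=1. \tag{2.3}$$

**Predictors.** A predictor computes an approximation of the zero from $k$ nodes $\xi_1,\ldots,\xi_k$ and the numbers $y_l=|f(\xi_l)|$. We use two kinds.

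For an exponent sequence $\mu$ of length $k$, the predictor $P_\mu$ is the component $z$ of the solution of the linear system

$$z+\sum_{j=1}^{k-1}c_j\,y_l^{\mu_j}=\xi_l,\qquad l=1,\ldots,k. \tag{2.4}$$

For $k\ge3$, a side $\sigma$ and a point $z$, determine a number $\hat\gamma$ and a polynomial $\hat h$ of degree at most $k-3$ from the linear system

$$\hat\gamma\log|\xi_l-z|+\hat h(\xi_l)=\log y_l,\qquad l=2,\ldots,k, \tag{2.5}$$

and put

$$\Phi(z)=\xi_1-\sigma\exp\bigl((\log y_1-\hat h(\xi_1))/\hat\gamma\bigr).$$

The second predictor is $P^*_k=\Phi(\Phi(\xi_1))$. A predictor is undefined if a system is singular or one of the operations cannot be performed.

A *scheme* $S=(\sigma,P,\tau)$ consists of a side, a predictor and a rational number $\tau>1$. There are countably many schemes. We fix a sequence $S_1,S_2,\ldots$ which contains all of them, with repetitions allowed, such that $S_j$ uses at most $j+1$ nodes.

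The first procedure tests whether a scheme delivers the order $\tau$ over $T$ steps.

> **TRIAL**$(S,T)$, where $S=(\sigma,P,\tau)$ uses $k$ nodes:
>
> Let $d<1$ be the diameter and $c$ the midpoint of the present interval. Put $r_i=d^{\tau^i}$.
>
> 1. For $i=1-k,\ldots,0$, put $z_i=c$ and evaluate $f$ at $m_i=z_i+\sigma r_i$.
> 2. For $i=1,\ldots,T+1$, compute $z_i$ by applying $P$ to the nodes $\xi_l=m_{i-l}$, and evaluate $f$ at $m_i=z_i+\sigma r_i$.
> 3. Evaluate $f$ at $z_{T+1}-\sigma r_{T+1}$.

The trial is broken off if a predictor is undefined or an evaluation point falls outside $[x_0]$. It is *successful* if the final diameter is at most $d^{\tau^T}$. It uses at most $T+k+2$ function values.

**The reserve.** Fix $\kappa\in(1,2]$. After $n$ evaluations we call

$$W=\kappa\,2^{-n}/d_n$$

the *reserve*. Since a trial may make no progress, the reserve has to be built up first. For this purpose we fix a sequence of *guesses* $(\sigma,\nu)$ in which every pair of a side $\sigma$ and a positive rational $\nu$ occurs infinitely often.

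> **SAVE**$(w)$:
>
> Take the first guess. While $W\le w$, perform the following *round*.
>
> 1. Let $(\sigma,\nu)$ be the present guess, $d$ the present diameter and $e$ the end point on side $\sigma$. Let $e'$ be the end point on that side at the start of the preceding round of this call. The round is *active* if there is such a round, $f$ has been evaluated at $e$ and $e'$, and $|f(e)|<|f(e')|$.
> 2. If the round is not active, divide the interval into four equal cells. If it is active, put
> $$\omega=\left|\frac{f(e)}{f(e')}\right|^{\nu},\qquad \hat t=|e'-e|\,\frac{\omega}{1-\omega},\qquad \lambda=\min\Bigl\{\frac13,\frac{\sqrt W}{4}\Bigr\},$$
> and divide the interval into a *long* cell of length $\lambda d$ and three cells of length $(1-\lambda)d/3$. Place the long cell at the end opposite to $e$ if $\hat t\le d/2$, and at $e$ otherwise.
> 3. Evaluate $f$ at the middle one of the three dividing points, and then at the dividing point which remains in the interior. The new interval is one of the cells.
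> 4. If the round is active and the new interval is the long cell, the round is *lost*. In this case pass to the next guess.

The number $\hat t$ is the secant estimate of $|e-x^*|$ for the function $|f|^\nu$. The complete method is as follows.

> **ALGORITHM:**
>
> For $j=1,2,\ldots$ perform *stage* $j$:
>
> (A1) Call SAVE$(2^{K_j})$, where $K_j=j^2(j^2+j+3)$.
>
> (A2) Arrange $S_1,\ldots,S_j$ in a list in order of decreasing $\tau$.
>
> (A3) Repeat $j^2$ times, or until the list is empty: call TRIAL$(S,j^2)$ with the first scheme $S$ of the list, and delete this entry if the trial is not successful.

## 3 Properties of the new method.

We begin with the properties that need only continuity.

**THEOREM 3.1.** *Let $f$ be continuous on $[x_0]$, with the normalization of Section 2. Then the algorithm is well defined, and there is a zero $x^*$ of $f$ such that for all $n\ge0$*

a) $x^*\in[x_{n+1}]\subseteq[x_n]$,

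b) $d_n<\kappa\,2^{-n}$.

PROOF. Statement b) says that $W>1$ at all times. Initially $W=\kappa>1$.

An inactive round does not change $W$. In an active round which starts with $W>1$ we have $\lambda>1/4$, so no cell is longer than $\lambda d$. The diameters after the two evaluations are therefore at most $2\lambda d$ and $\lambda d$. At both moments the reserve is at least $W/(4\lambda)\ge\sqrt W>1$.

When (A3) starts we have $W>2^{K_j}>\kappa$, and in particular $d<1$. Step (A3) uses at most $K_j$ evaluations, and an evaluation at most halves $W$. This proves b).

The reserve changes only through evaluations, and $K_j\to\infty$. Hence the algorithm either finds a zero or performs infinitely many evaluations. In the second case the nested intervals shrink to a point, which is a zero because of the signs at the end points. □

**COROLLARY 3.2.** *For every $\epsilon>0$ the algorithm obtains $d_n<\epsilon$ with at most one function value more than bisection. If a Lipschitz constant $\beta$ of $f$ is known, a modified first step gives $d_n\le2^{-n}$ for all $n$.*

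PROOF. The first statement follows from $d_{n+1}<2^{-n}$.

For the second, evaluate $f$ at the midpoint $m$. If $f(m)\ne0$, then $0<|f(m)|<\beta/2$, and $f$ has the same sign at $m-f(m)/(2\beta)$ as at $m$. Use this point as the new end point. The resulting diameter satisfies $1/4<d_1<1/2$. Start the algorithm on this interval, rescaled, with $\kappa=1/(2d_1)$. Then $d_n<\kappa\,2^{-(n-1)}d_1=2^{-n}$ for $n\ge1$. □

In the following lemmas $x^*$ is the zero from Theorem 3.1, and we assume that the algorithm does not stop. Thus $x^*$ is an interior point of every $[x_n]$.

**LEMMA 3.3.** *Suppose that for some side $\sigma$ and some real $\gamma>0$, $C>0$,*

$$|f(x^*+\sigma t)|=(C+o(1))\,t^\gamma\qquad(t\to0+). \tag{3.1}$$

*Then every call of* SAVE *ends.*

PROOF. Assume that some call does not end. Consider an active round with a guess $(\sigma,\nu)$, where $\sigma$ is the side in (3.1). Put $t=|e-x^*|$ and $D=|e'-e|$.

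The cells of the preceding round had between $2/9$ and $1/3$ of the length of their union, and $e\ne e'$. Hence $2d/3\le D\le5d$. Since $t<d$, we get

$$\Omega:=\frac{t}{t+D}\le\frac35,\qquad t=D\,\frac{\Omega}{1-\Omega}.$$

By (3.1), $\omega=(1+o(1))\,\Omega^{\nu\gamma}$ as the rounds proceed. Now $\Omega^s\to\Omega$ uniformly on $[0,3/5]$ as $s\to1$. We can therefore fix a rational $\nu$ so close to $1/\gamma$ that $|\hat t-t|<d/6$ in all sufficiently late active rounds with the guess $(\sigma,\nu)$.

In such a round $\hat t\le d/2$ implies $t<2d/3$, and $\hat t>d/2$ implies $t>d/3$. In both cases $x^*$ is outside the long cell, so the round is not lost. As $(\sigma,\nu)$ occurs infinitely often among the guesses, only finitely many rounds of the call are lost.

After the last lost round the guess remains fixed, although it need not be the guess just constructed. The values of $f$ at the end points on its side are nonzero and tend to zero. So infinitely many rounds are active. Each of them multiplies $W$ by $3/(4(1-\lambda))>1$, and this factor does not decrease as $W$ grows. Thus $W\to\infty$, a contradiction. □

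We call a scheme $(\sigma,P,\tau)$ with $k$ nodes *valid* if the following holds for all sufficiently small $r>0$: whenever the numbers $t_l=\sigma(\xi_l-x^*)$ satisfy

$$\tfrac12\,r^{\tau^{-l}}\le t_l\le\tfrac32\,r^{\tau^{-l}},\qquad l=1,\ldots,k, \tag{3.2}$$

the predictor is defined and $|P-x^*|\le r/2$.

**LEMMA 3.4.** *If* (3.1) *holds and some scheme $S=(\sigma,P,\tau)$ is valid, then $\operatorname{eff}\ge\tau$.*

PROOF. We first show that TRIAL$(S,T)$ is successful for every $T\ge1$ once $d$ is small enough. We claim that

$$|z_i-x^*|\le r_i/2,\qquad i=1-k,\ldots,T+1 .$$

For $i\le0$ this follows from $r_i\ge d$. Let $i\ge1$ and assume the claim for smaller indices. Since $r_{i-l}=r_i^{\tau^{-l}}$, the nodes $m_{i-l}$ satisfy (3.2) with $r=r_i<d$, and validity gives the claim for $i$. All points used lie within $\frac32r_{1-k}$ of $x^*$, and hence in $[x_0]$ for small $d$.

The last two points $z_{T+1}\pm r_{T+1}$ lie on opposite sides of $x^*$. The final interval contains $x^*$ and has neither of them in its interior. Its diameter is thus at most $2r_{T+1}\le2d^{\tau-1}r_T\le r_T$ for small $d$, as required.

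Consequently, for all large $j$ the scheme $S$ is in the list of stage $j$ and is never deleted. All $j^2$ trials of the stage take place, each uses a scheme whose parameter is at least $\tau$, and fewer than $j$ of them are unsuccessful. So (A3) multiplies $\log_2(1/d)$ by at least

$$M_j=\tau^{\,j^4-j^3}.$$

Let $n$ and $L=\log_2(1/d_n)$ refer to the start of (A3). From $W>2^{K_j}$ we have $L>n+K_j-1\ge4$. At the end of (A3), therefore,

$$\log_2W\ge M_jL-(n+K_j)>(M_j-1)L-1 .$$

For large $j$ this exceeds $K_{j+1}$. Hence from some stage on (A1) uses no function values. By Lemma 3.3 the earlier stages use only finitely many.

If the $n$-th evaluation belongs to stage $J+1$, it follows that

$$n\le O(1)+\sum_{j\le J+1}K_j=\tfrac15J^5+O(J^4),\qquad \log_2(1/d_n)\ge\tau^{\,J^5/5-O(J^4)}.$$

This gives $\operatorname{eff}\ge\tau$. □

It remains to find valid schemes. In the next two proofs all estimates refer to $r\to0$ and are uniform in the nodes subject to (3.2). Note that each quotient $t_l/t_{l+1}$ is bounded by a positive power of $r$.

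**LEMMA 3.5.** *Let $x^*$ be of type $\mu$ on side $\sigma$, where $\mu$ has finite length $k$. Then $(\sigma,P_\mu,\tau)$ is valid for every rational $\tau$ with $1<\tau<\rho(\mu)$.*

PROOF. By (2.1), $t_l=(|b_1|+o(1))\,y_l^{\mu_1}$. Hence $y_l/y_{l+1}\to0$. For $y<y'$ and $s<s'$ we have

$$y^{s'}(y')^{s}=(y/y')^{s'-s}\,y^{s}(y')^{s'} .$$

So if $k$ distinct exponents are distributed among $y_1,\ldots,y_k$, the product with the exponents in increasing order is the largest, and all other products are negligible compared with it. In particular the determinant of (2.4) equals

$$(1+o(1))\prod_{l=1}^k y_l^{\mu_{l-1}}\ne0 .$$

Subtracting (2.1) from (2.4) gives

$$(z-x^*)+\sum_{j=1}^{k-1}(c_j-b_j)\,y_l^{\mu_j}=O(y_l^{\mu_k}),\qquad l=1,\ldots,k.$$

By the same observation, the numerator of $z-x^*$ in Cramer's rule is $O(\prod_l y_l^{\mu_l})$. Therefore

$$z-x^*=O\Bigl(\prod_{l=1}^k y_l^{\mu_l-\mu_{l-1}}\Bigr)=O\Bigl(\prod_{l=1}^k t_l^{a_l}\Bigr)=O\bigl(r^{\sum_l a_l\tau^{-l}}\bigr).$$

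The last exponent exceeds $1$ by (2.2), so the error is $o(r)$. □

**LEMMA 3.6.** *Let $x^*$ have real multiplicity $\gamma$ on side $\sigma$, and let $\tau$ be rational with $1<\tau<\rho_*$. Then $(\sigma,P_k^*,\tau)$ is valid for all sufficiently large $k$.*

PROOF. Fix $k\ge3$ and write all polynomials in the variable $t=\sigma(x-x^*)$. By Taylor's theorem there is a polynomial $h$ of degree at most $k-3$ with

$$\log|f|=\gamma\log t+h(t)+O(t^{k-2}).$$

Let $z$ be any point with $\varepsilon:=|z-x^*|\le t_1$. We shall prove that $\Phi(z)$ is defined and

$$\Phi(z)-x^*=O(t_1H),\qquad H:=t_3t_4\cdots t_k+\varepsilon/t_2 . \tag{3.3}$$

For $l\ge2$ put $s_l=|\xi_l-z|$, so that $\log s_l=\log t_l+O(\varepsilon/t_2)$. With the unknowns $\delta=\hat\gamma-\gamma$ and $Q=\hat h-h$, system (2.5) becomes

$$\delta\log s_l+Q(t_l)=E_l,\qquad E_l=O(t_l^{k-2}+\varepsilon/t_2),\qquad l=2,\ldots,k. \tag{3.4}$$

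Let $\ell_3,\ldots,\ell_k$ be the Lagrange basis polynomials for the nodes $t_3,\ldots,t_k$. For $0\le t\le t_2$ their product formula gives

$$\ell_l(t)=O\Bigl(\prod_{3\le m<l}t_m/t_l\Bigr).$$

Since $t_l^{k-l+1}\le t_l\cdots t_k$, this implies $\sum_l\ell_l(t)E_l=O(H)$. Moreover $\sum_l\ell_l=1$, each $|\ell_l(t)|$ with $l\ge4$ is bounded by a positive power of $r$, and $\log s_l=O(\log(1/r))$. Hence $\sum_l\ell_l(t)\log s_l=\log t_3+o(1)$.

The equations (3.4) with $l\ge3$ are equivalent to $Q=\sum_l(E_l-\delta\log s_l)\,\ell_l$. They give

$$Q(t)=-\delta\,(\log t_3+o(1))+O(H),\qquad 0\le t\le t_2,$$

where the two error terms do not depend on $\delta$. The equation with $l=2$ now reads

$$\delta\,\bigl(\log(t_2/t_3)+o(1)\bigr)=O(H).$$

The modulus of $\log(t_2/t_3)$ is of exact order $\log(1/r)$. So the system has a unique solution, and $\delta=O(H/\log(1/r))$. It follows that $Q(t_1)=O(H)$ and $\delta\log t_1=O(H)$, whence

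$$\log y_1-\hat h(t_1)=\hat\gamma\log t_1+O(H).$$

Since $H\to0$ and $\hat\gamma\to\gamma$, we obtain $\Phi(z)=\xi_1-\sigma t_1(1+O(H))$, which is (3.3).

For $z=\xi_1$, (3.3) gives the error $O(t_1t_3\cdots t_k+t_1^2/t_2)=o(t_1)$. We may thus apply (3.3) again and get

$$P_k^*-x^*=O\bigl(t_1t_3\cdots t_k+t_1^3/t_2^2\bigr).$$

As powers of $r$, the two terms have the exponents

$$\tau^{-1}+\sum_{l=3}^k\tau^{-l}\qquad\text{and}\qquad \frac3\tau-\frac2{\tau^2}=1+\frac{(\tau-1)(2-\tau)}{\tau^2}.$$

The first exceeds $1$ for large $k$ by (2.3), and the second exceeds $1$ because $1<\tau<2$. □

**THEOREM 3.7.** *Let $f$ be continuous with opposite signs at the end points of $[x_0]$, and let $x^*$ be the zero enclosed by the algorithm.*

a) *If $x^*$ is of type $\mu$ on at least one side, for a finite or infinite exponent sequence $\mu$, then $\operatorname{eff}\ge\rho(\mu)$.*

b) *If $x^*$ has a real multiplicity on at least one side, then $\operatorname{eff}\ge\rho_*=1.754\ldots$.*

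PROOF. We may assume that the algorithm does not stop. Condition (3.1) holds in both cases, in case a) with $\gamma=1/\mu_1$. Lemma 3.5, applied to $\mu$ or to a sufficiently long initial segment, and Lemma 3.6 provide a valid scheme for every rational $\tau>1$ below the stated bound. Now apply Lemma 3.4. □

**COROLLARY 3.8.** *In the setting of Theorem 3.7, suppose that on one side and for small $t\ge0$*

$$|f(x^*+\sigma t)|=t^{p/q}g(t^{1/q}),\qquad g(0)>0, \tag{3.5}$$

*with positive integers $p$ and $q$.*

a) *If $g\in C^\infty$, then $\operatorname{eff}\ge1+1/\sqrt q$.*

b) *If $q=1$ and $g\in C^{k-1}$, $k\ge2$, then $\operatorname{eff}\ge\rho_k$, where $\rho_k$ is the positive root of $\rho^k=\rho^{k-1}+\cdots+\rho+1$. This applies in particular to a zero of multiplicity $p$ of a function in $C^{p+k-1}$.*

PROOF. Let $g\in C^{k-1}$. Put $v=t^{1/q}$ and $u=|f|^{1/p}=v\,g(v)^{1/p}$. Reversion of the Taylor expansion gives

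$$v=u\,\bigl(\beta_0+\beta_1u+\cdots+\beta_{k-2}u^{k-2}+O(u^{k-1})\bigr),\qquad\beta_0>0 .$$

Taking the $q$-th power shows that $x^*$ is of type $\mu$ with $\mu_j=(q+j-1)/p$, $1\le j\le k$. Here $a_1=1$ and $a_l=1/q$ for $l\ge2$. For $q=1$ this proves b). For $k\to\infty$ the roots of (2.2) increase to the root $\rho>1$ of

$$\frac1\rho+\frac1{q\rho(\rho-1)}=1,$$

that is, of $(\rho-1)^2=1/q$. This proves a). □

**COROLLARY 3.9.** *Let $f$ be continuous with opposite signs at the end points of $[x_0]$. If $[x_0]$ is a finite union of closed intervals on each of which $f$ is real analytic, then $\operatorname{eff}\ge2$. If $f$ is semialgebraic, then $\operatorname{eff}>1$.*

PROOF. If the algorithm does not stop, the right end points tend to $x^*$ and $f$ is positive at them. So $f$ does not vanish identically on any right neighbourhood of $x^*$. In the first case the Taylor series gives (3.5) with $q=1$ and analytic $g$. In the second case Puiseux's theorem states that $f(x^*+t)$ is, for small $t\ge0$, a convergent power series in $t^{1/q}$ for some $q$. This gives (3.5) as well. □

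REMARK 3.1. We have $\rho_3=1.839\ldots$, $\rho_4=1.927\ldots$ and $\rho_5=1.965\ldots$. For a zero in the interior of $[x_0]$, the case $p=1$, $k=3$ recovers the efficiency of [2, Corollary 3.11] without an enclosure of $f'$. If such an enclosure is available, even one containing zero, Corollary 3.2 reduces the cost factor $2$ of [2, Corollary 3.12] to $1$. For functions which are merely $C^3$ we do not claim an efficiency above $1.839\ldots$.

## 4 Optimality of the new method.

In this section the initial interval is $[-1,1]$. A *deterministic method* chooses, for $n=0,1,\ldots$, an approximation $w_n$ and a node $\xi_{n+1}\in[-1,1]$ as arbitrary functions of $f(\xi_1),\ldots,f(\xi_n)$. Memory and arithmetic are not restricted. For an enclosure method we take $w_n$ to be the midpoint of $[x_n]$, so that $d_n\ge2|w_n-x^*|$.

We use the following estimate from [5, Propositions 2.2 and 3.1]. For integers $0\le n_1<\cdots<n_m$ and reals $0<u_1<\cdots<u_m$,

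$$\det\bigl(u_l^{n_j}\bigr)_{l,j=1}^m=M\prod_{i<l}(u_l-u_i)\prod_{l=1}^m u_l^{\,n_l-l+1},\qquad 1\le M\le\prod_{i<j}\frac{n_j-n_i}{j-i}. \tag{4.1}$$

**LEMMA 4.1.** *Let $\mu$ be an infinite exponent sequence with common denominator $N$, and let $0<y_1<\cdots<y_m\le1$. Then there is a function $U(y)=1+\sum_{j=1}^m c_jy^{\mu_j}$ which vanishes at $y_1,\ldots,y_m$ and satisfies*

$$|c_j|\le(N\mu_m)^{m^2}\prod_{l=1}^m y_l^{\mu_{l-1}-\mu_l},\qquad j=1,\ldots,m.$$

PROOF. Put $u_l=y_l^{1/N}$. By Cramer's rule, $|c_j|$ is a quotient of two determinants of the form (4.1). The exponents of the denominator are $N\mu_1,\ldots,N\mu_m$. Those of the numerator are $N\mu_0,\ldots,N\mu_m$ with $N\mu_j$ omitted. The products of differences cancel, and we get

$$|c_j|\le(N\mu_m)^{m^2}\prod_{l\le j}y_l^{\mu_{l-1}-\mu_l}.$$

The additional factors in the assertion are at least $1$. □

**THEOREM 4.2.** *Let a deterministic method be given. In each of the following cases there are a constant $A>0$ and a continuous function $f$ with $f(-1)<0<f(1)$ and exactly one zero $x^*$ such that*

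$$|w_n-x^*|\ge\exp(-A\tau^n)\qquad\text{for all }n\ge0 .$$

a) *An exponent sequence $\mu$ and a number $\tau>\rho(\mu)$ are prescribed, and $x^*$ is required to be of type $\mu$ on both sides.*

b) *A bounded open interval $\Gamma\subset(0,\infty)$ and a number $\tau>\rho_*$ are prescribed, and $x^*$ is required to have the same real multiplicity $\gamma\in\Gamma$ on both sides.*

*The coefficients $b_j$ in* a) *and the factor $g$ in* b) *may depend on the side. An enclosure method has $\operatorname{eff}\le\tau$ on this function.*

PROOF. Put $r_n=\exp(-A\tau^n)$. We take $A$ so large that $r_0\le1/10$ and $r_{n+1}\le r_n/5$ for all $n$; further lower bounds on $A$ will appear below. Starting from a function $f_{-1}$ with zero $z_{-1}=0$, we construct functions $f_n$ with zeros $z_n$.

At step $n\ge0$ the method receives the values of $f_{n-1}$ at $\xi_1,\ldots,\xi_n$ and produces $w_n$ and $\xi_{n+1}$. One of the three points $z_{n-1}$, $z_{n-1}\pm4r_n$ has distance at least $2r_n$ from both $w_n$ and $\xi_{n+1}$. We call it $z_n$. We shall then choose $f_n$ with zero $z_n$ so that it agrees with $f_{n-1}$ at $\xi_1,\ldots,\xi_n$.

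We have $|z_n|\le1/2$, and $|z_m-z_n|\le r_n$ for $m\ge n$. Thus $z_n$ tends to a limit $x^*$ with $|w_n-x^*|\ge r_n$. Also, $\xi_i$ lies on the same side of all $z_m$ with $m\ge i-1$, at distance at least $r_{i-1}$. Hence, for any set of distinct points among $\xi_1,\ldots,\xi_n$, the distances $t_1\le t_2\le\cdots$ from $z_{n-1}$ satisfy

$$t_l\ge r_{n-l}=r_n^{\tau^{-l}}. \tag{4.2}$$

It remains to construct the $f_n$ so that they have a limit $f$ in the required class, with zero $x^*$, which takes all the values handed to the method. On this function the method produces the same $\xi_n$ and $w_n$, and the theorem follows.

**a)** If $\mu$ is finite, we continue it by an arithmetic progression with a sufficiently small rational difference. We may therefore assume that $\mu$ is infinite and

$$\theta:=\sum_{l\ge1}a_l\tau^{-l}<1 .$$

For a sequence which was infinite from the start, this inequality holds because $\sum_l a_l\rho(\mu)^{-l}\le1$. In particular $\mu_n/\mu_1=a_1+\cdots+a_n\le\tau^n$.

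For a series $G(y)=\sum_{j\ge1}b_jy^{\mu_j}$ put $\|G\|=\sum_j(\mu_j/\mu_1)|b_j|$. If $\|G-4y^{\mu_1}\|\le1$, then on $(0,1]$

$$3\mu_1y^{\mu_1-1}\le G'(y)\le5\mu_1y^{\mu_1-1},\qquad 3y^{\mu_1}\le G(y)\le5y^{\mu_1}. \tag{4.3}$$

Two such series $G_1,G_{-1}$ and a point $z$ with $|z|\le1/2$ define a continuous, strictly increasing function $f:[-1,1]\to(-1,1)$ by $f(z)=0$ and

$$x=z+\sigma G_\sigma(|f(x)|),\qquad \sigma=\operatorname{sign}(x-z)=\operatorname{sign}f(x). \tag{4.4}$$

Its zero is of type $\mu$ on both sides. All $f_n$ will have this form, and for $f_{-1}$ we take $G_{\pm1}=4y^{\mu_1}$.

At step $n$, fix a side $\sigma$. Let $y_1<\cdots<y_m$, $m\le n$, be the values of $|f_{n-1}|$ at the nodes on that side. Take $U$ from Lemma 4.1, with $U=1$ if $m=0$, and replace $G_\sigma$ by

$$G_\sigma+\sigma(z_n-z_{n-1})(U-1).$$

Together with the change of $z$, this adds $(z_n-z_{n-1})U$ to the right-hand side of (4.4). So the values at the nodes are preserved.

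By (4.2) and (4.3), $y_l^{\mu_1}\ge r_{n-l}/5$. For $n\ge1$, Lemma 4.1 therefore gives

$$\|U-1\|\le n\,\frac{\mu_n}{\mu_1}\,(N\mu_n)^{n^2}\,5^{\mu_n/\mu_1}\,r_n^{-\theta}\le\exp(B\tau^n)\,r_n^{-\theta},$$

where $B$ depends only on $\mu$ and $\tau$. The norms of all changes of $G_\sigma$ add up to at most

$$4\sum_{n\ge1}\exp\bigl(-((1-\theta)A-B)\,\tau^n\bigr),$$

which is less than $1$ for large $A$. By induction the condition $\|G_\sigma-4y^{\mu_1}\|\le1$ is maintained, and both series converge in norm. Their limits and $x^*$ define $f$ through (4.4). The equations (4.4) at the nodes pass to the limit, so $f$ takes the required values.

**b)** Now put $\theta=\tau^{-1}+\sum_{l\ge3}\tau^{-l}$, which is less than $1$ by (2.3). We use functions of the form

$$\sigma\,|x-z|^{\gamma}\exp h_\sigma(x),\qquad\sigma=\operatorname{sign}(x-z), \tag{4.5}$$

with real polynomials $h_{\pm1}$. Initially $\gamma$ is the midpoint of $\Gamma$ and $h_{\pm1}=0$. At step $0$ only $z$ is changed.

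Let $n\ge1$, write $z=z_{n-1}$ and $z'=z_n$, and assume that the present exponent $\gamma$ lies in $\Gamma$. Put

$$\eta=n\,r_n/r_{n-1},\qquad\Lambda=1+\log(2/r_{n-1}).$$

For large $A$ we have $\eta\le1/10$ for all $n$. The constants in the following estimates are independent of $n$ and $A$.

For a set $X$ of at least two nodes on the same side, define

$$J(X)=\int_0^\infty\prod_{\xi\in X}\frac1{|\xi-z|+s}\;ds,$$

and define $J'(X)$ in the same way with $z'$. The formula

$$\log t=\int_0^\infty\Bigl(\frac1{1+s}-\frac1{t+s}\Bigr)\,ds$$

shows that the divided differences of $\log|x-z|$ and $\log|x-z'|$ on $X$ are $\pm J(X)$ and $\pm J'(X)$, with the same sign. When $z$ is replaced by $z'$, each denominator in the integrand changes by a relative amount of at most $4r_n/r_{n-1}$. Hence

$$J'(X)=(1+O(\eta))\,J(X).$$

Let $\xi^\circ$ be a node nearest to $z$, and let $X^\circ$ be the set of all nodes on its side. Put $\gamma'=\gamma J(X^\circ)/J'(X^\circ)$ if $X^\circ$ has at least two elements, and $\gamma'=\gamma$ otherwise. Then $\gamma'-\gamma=O(\eta)$. Let $I_\sigma$ be the polynomial of least degree which interpolates

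$$\varphi(x)=\gamma\log|x-z|-\gamma'\log|x-z'|$$

at the nodes on side $\sigma$, with $I_\sigma=0$ if there are none. We define $f_n$ by (4.5) with the data $z'$, $\gamma'$ and $h_\sigma+I_\sigma$. This preserves the values at all nodes.

To estimate $I_\sigma$, write it in Newton's form, with $\xi^\circ$ as the last node on its side. The coefficients are divided differences $\varphi[X]$ of three kinds.

* If $X$ is a single node, then $\varphi[X]=O(\eta\Lambda)$.
* If $X=X^\circ$ has at least two elements, then $\varphi[X]=0$ by the choice of $\gamma'$.
* Otherwise $X$ has $m\ge2$ elements and does not contain $\xi^\circ$. Here $|\varphi[X]|=|\gamma J(X)-\gamma'J'(X)|=O(\eta J(X))$.

In the last case let $s_1<\cdots<s_m\le2$ be the distances of the points of $X$ from $z$. By (4.2), applied to $X\cup\{\xi^\circ\}$, we have $s_i\ge r_{n-i-1}$. Therefore

$$J(X)\le\frac{1}{s_3\cdots s_m}\cdot\frac{\log(s_2/s_1)}{s_2-s_1}\le\frac{1+\log(s_2/s_1)}{s_2s_3\cdots s_m}\le\Lambda\prod_{l=3}^{n}r_{n-l}^{-1}.$$

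So every Newton coefficient is $O(n\Lambda r_n^{1-\theta})$. On the complex disc $|x|\le2$ the Newton basis polynomials are bounded by $3^n$. We conclude that

$$|\gamma'-\gamma|+\max_{|x|\le2}|I_\sigma(x)|=O\Bigl(n^2\,3^n\,(2+A\tau^n)\exp\bigl(-(1-\theta)A\tau^n\bigr)\Bigr).$$

The sum of these bounds over $n\ge1$ tends to zero as $A\to\infty$. For large $A$ the exponents thus stay in $\Gamma$ and converge to a point of $\Gamma$, and the polynomials $h_\sigma$ converge uniformly to functions analytic in $|x|<2$. The function (4.5) formed with these limits and $z=x^*$ has the required properties. □

REMARK 4.1. By Theorems 3.7 and 4.2, $\rho(\mu)$ is exactly the best efficiency which a deterministic enclosure method using function values can guarantee for all zeros of type $\mu$. The method in Theorem 4.2 may be designed for this particular $\mu$, so knowledge of the exponents brings no gain in efficiency. For $\mu_1=1$, knowledge of slope bounds brings none either, since by (4.3) all difference quotients of the function constructed lie in $[1/5,1/3]$.

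REMARK 4.2. For $\mu_j=(q+j-1)/p$, reversion of the convergent series in (4.4) gives (3.5) with analytic $g$. Hence the value $1+1/\sqrt q$ in Corollary 3.8 is best possible. For zeros with a real multiplicity on one side, the optimal efficiency is thus $2$ if the multiplicity is an unknown integer. It drops to $1.754\ldots$ if the multiplicity may be any number in an open interval, however short.

## 5 Examples.

Table 5.1 lists some efficiencies guaranteed by Theorem 3.7, with $E(x)=e^x-2$. The algorithm is the same in all cases. The entries are proved lower bounds for these particular functions, and are not measurements.

Table 5.1: Guaranteed efficiencies.

| Ex. | $f(x)$ | $[x_0]$ | kind of zero | $\operatorname{eff}\ge$ |
|---|---|---|---|---|
| 1 | $xe^{-x}$ | $[-9,31]$ | $\mu_j=j$ | $2$ |
| 2 | $E^5$ | $[0,1]$ | $\mu_j=j/5$ | $2$ |
| 3 | $E+\lvert E\rvert^{3/2}$ | $[\frac12,1]$ | $\mu_j=(j+1)/2$ | $1.707\ldots$ |
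| 4 | $\operatorname{sign}(E)\,\lvert E\rvert^{\pi}$ | $[0,1]$ | real multiplicity $\pi$ | $1.754\ldots$ |
| 5 | $-\sin x$ | $[3,4]$ | $\mu_j=2j-1$ | $2.414\ldots$ |

Example 1 is, up to a constant factor, a test function of [2]. Its derivative vanishes at $x=1$, so the methods of [2] cannot be started on the given interval. In Examples 2 and 4 they cannot be started on any interval containing the zero. The function in Example 3 is not twice differentiable at its zero.

In Example 5 the inverse function contains only odd powers, and (2.2) becomes $(\rho-1)^2=2$ in the limit. A value above $2$ does not conflict with [3], because the bound proved there concerns all functions near a given one.

The algorithm is designed to establish which efficiencies are attainable. The stage at which a suitable scheme enters the list may be very late, and we make no claim about performance at a fixed floating-point precision. The comparison with bisection in Corollary 3.2, on the other hand, holds in exact arithmetic for every tolerance.
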